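# Accelerated Gradient Analysis without Minimizers: Comparison with Gradient Descent and a Sharp Critical Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

This manuscript analyzes Nesterov's method, with step size $1/L$, momentum $k/(k+\alpha)$ and no restarts, on $L$-smooth convex objectives $F$ which are bounded below but may lack minimizers. For $\alpha>3$, on every such objective, its weighted cumulative error over $k$ iterations matches the cumulative error of $k^2$ iterations of gradient descent, up to factors depending only on $\alpha$. If $\|\nabla F\|\ge\gamma(F-\inf F)$ on the initial level set, its error is $\mathcal O(1/k^2)$ for $\alpha>3$. Under the same condition, the classical choice $\alpha=3$ has dimension-free worst-case error of exact order $\ln k\,\ln\ln k/k^2$. For unregularized logistic regression on any finite sample, every $\alpha\ge3$ gives $\mathcal O(1/k^2)$, with a constant depending on the instance.

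## 1 Introduction

Given training data in the rows $a_i$ of a matrix $A\in\mathbb R^{m\times n}$ and a convex penalty $f$, unregularized linear prediction is the problem

$$\inf\{F(\lambda):\lambda\in\mathbb R^n\},\qquad F(\lambda):=f(A\lambda).\tag{1.1}$$

The infimum is often unattained, for instance in logistic regression on separable or partially separable data. Write $\Delta(\lambda):=F(\lambda)-\inf F$. When $\nabla F$ is $L$-Lipschitz, the standard analysis of Nesterov's method [4, 5] gives, for every reference point $v$,

$$\Delta(\lambda_k)=\mathcal O\big(\Delta(v)+L\|v-\lambda_0\|^2/k^2\big).\tag{1.2}$$

Telgarsky [1, Remark 1.2] observed that without a minimizer, $v$ must escape to infinity as $k$ grows, so (1.2) does not reveal the true rate. He showed that steepest descent can avoid this dependence: an inequality of the form $\|\nabla F\|\ge\gamma\Delta$, which arises in boosting [2, 3], gives error $\mathcal O(1/t)$ after $t$ steps. Whether accelerated methods avoid it was left unresolved. Under that inequality, (1.2) gives only $\mathcal O(\ln^2k/k^2)$.

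The goal here is to resolve this question for the Euclidean method with momentum $k/(k+\alpha)$. The classical method has $\alpha=3$.

Earlier work falls into three groups.

- When a minimizer exists, $\alpha>3$ makes $\sum_kk\Delta(\lambda_k)$ finite [6, 7]. Growth conditions around the minimizers give faster rates [10, 11].
- Without minimizers, Bauschke, Bui, and Wang [8] study convergence of the objective values, and Sakabe [9] treats objectives which are unbounded below.
- Other results change the algorithm. Restart schemes exploit distances between level sets [12], and Attouch, Boţ, and Nguyen [13] build new inertial dynamics by rescaling time in gradient flow and averaging.

The present manuscript replaces the reference point by gradient descent itself. For $\alpha>3$, the cumulative errors of $k$ accelerated steps and $k^2$ gradient steps agree up to constants on every smooth convex objective which is bounded below (Theorem 2.2). A rate $r(t)$ for gradient descent becomes the last-iterate rate $r(k^2)$, provided it holds throughout the initial level set and decays no faster than $t^{-\beta}$ for some $\beta<\alpha/3$ (Theorem 2.4).

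The case raised in [1], namely $r(t)=1/t$ with $\alpha=3$, lies exactly on the boundary. There the loss is real, and its worst-case size is $\ln k\,\ln\ln k$ (Theorem 2.5). Finally, for separable penalties the required gradient inequality reduces to one-dimensional calculus (Theorem 2.6). The results are applied to logistic regression, probit regression, and flat minima.

**Remark 1.3.** Several ingredients have precedents. Adding the variational inequalities of two trajectories is standard in the error analysis of gradient flows [14]; here the two are deliberately run at different speeds. Potentials built on the distance to the set of minimizers appear in [10], and the exponent $2\alpha/3$ is familiar from [11, 15]. The split between examples with bounded and unbounded margins, which underlies Example 3.1, is from [2, 3]. ◊

## 2 Convergence Analysis

### 2.1 Background

Only Theorem 2.6 and its applications need the form (1.1). The standing assumption is the following.

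**(A)** $F$ is a convex function on a real Hilbert space, it is bounded below, and $\nabla F$ is $L$-Lipschitz.

Let $T\lambda:=\lambda-\nabla F(\lambda)/L$, and fix $\lambda_0$ and $\alpha\ge3$. Gradient descent produces $u_t:=T^t\lambda_0$. Nesterov's method sets $\lambda_{-1}:=\lambda_0$ and, for $k\ge0$,

$$y_k:=\lambda_k+\theta_k(\lambda_k-\lambda_{k-1}),\qquad\lambda_{k+1}:=Ty_k,\qquad\theta_k:=\frac{k}{k+\alpha}.\tag{2.1}$$

Let $S:=\{\lambda:F(\lambda)\le F(\lambda_0)\}$ denote the initial level set.

### 2.2 Main Results

The first result needs nothing beyond (A).

**Theorem 2.2.** *For each $\alpha>3$ there is a constant $C$, depending only on $\alpha$, such that under (A), for all $\lambda_0$ and $k\ge1$,*

$$\frac1C\sum_{t=0}^{k^2-1}\Delta(u_t)\ \le\ \sum_{j=0}^{k-1}(j+1)\Delta(\lambda_j)\ \le\ C\sum_{t=0}^{k^2-1}\Delta(u_t),$$

*and moreover*

$$\Delta(\lambda_k)\le\frac C{k^2}\sum_{t=0}^{k^2-1}\Delta(u_t).$$

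**Remark 2.3.** The last bound implies (1.2), by the usual analysis of gradient descent. Conversely, (4.2) and Cauchy–Schwarz give $L\|u_N-u_0\|^2\le2(1+\ln N)\sum_{t<N}\Delta(u_t)$. The best choice of $v$ in (1.2) therefore loses at most a factor $\mathcal O(\ln k)$ against Theorem 2.2. The theorem removes this factor and, for cumulative error, leaves only a constant to gain on any instance. ◊

Sharper last-iterate bounds use three further properties.

**(B)** There are $\beta\ge0$ and a positive sequence $r$, with $(t+1)^\beta r(t)$ nondecreasing, such that $\Delta(T^t\lambda)\le r(t)$ for all $\lambda\in S$ and $t\ge0$.

**(C)** There is $\gamma>0$ such that $\|\nabla F(\lambda)\|\ge\gamma\Delta(\lambda)$ for all $\lambda\in S$.

The $\mathcal O(1/\epsilon)$ case of [1, Theorem 2.4] is proved through an inequality of this form along the iterates; here it is required on all of $S$. Property (C) implies (B) with $\beta=1$ and $r(t)=2L/(\gamma^2(t+1))$. Indeed, $\|\nabla F\|^2\le2L\Delta$ gives $\Delta\le2L/\gamma^2$ on $S$, and each gradient step increases $1/\Delta$ by at least $\gamma^2/(2L)$.

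**(D)** There is $\kappa\in[0,1]$ such that, for all $v$ and all $y$ with $\Delta(y)\le2\Delta(\lambda_0)$,

$$F(v)-F(y)-\langle\nabla F(y),v-y\rangle\ge\kappa\Delta(y)-\Delta(v).$$

Convexity always grants (D) with $\kappa=0$. A positive $\kappa$ expresses that $F$ flattens as it approaches its infimum.

**Theorem 2.4.** *Suppose (A), (B), and (D) hold with $\beta<\alpha(1+\kappa)/(3+\kappa)$; in particular, (A), (B), and $\beta<\alpha/3$ suffice. Then $\Delta(\lambda_k)\le C\,r(k^2)$ for all $k\ge0$, where $C$ depends only on $\alpha,\beta,\kappa$.*

The next result answers the question of [1, Remark 1.2] for the method (2.1).

**Theorem 2.5.** *Suppose (A) and (C) hold.*

- *If $\alpha>3$, then $\Delta(\lambda_k)\le C_\alpha L/(\gamma^2k^2)$ for $k\ge1$.*
- *If $\alpha=3$, then $\Delta(\lambda_k)\le CL\ln k\,\ln\ln k/(\gamma^2k^2)$ for $k\ge3$, with $C$ an absolute constant.*

*The second bound is attained. There are absolute constants $c,\gamma,k_0>0$, a function $F$ on $\ell^2$ without minimizers, and a point $\lambda_0$, satisfying (A) with $L=1$ and (C), such that for $\alpha=3$,*

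$$\Delta(\lambda_k)\ge c\,\frac{\ln k\,\ln\ln k}{k^2}\qquad\text{for all }k\ge k_0.$$

*For each $N\ge k_0$, a function of $\mathcal O(\ln N)$ variables satisfies (A), (C), and this lower bound for $k_0\le k\le N$, with the same constants.*

In this example $\sum_{t<k^2}\Delta(u_t)=\mathcal O(\ln k)$. Thus the upper bounds of Theorem 2.2 fail at $\alpha=3$, and the strict inequality in Theorem 2.4 cannot be made weak. Whether the loss can occur asymptotically in a fixed finite dimension is not decided here.

It remains to verify (B) or (C) for (1.1). Suppose $F(\lambda)=\sum_{i=1}^mf_i(\langle a_i,\lambda\rangle)$ is bounded below, where each $f_i:\mathbb R\to\mathbb R$ is convex and differentiable. Since the $f_i$ are finite, Fenchel duality [16, Theorem 3.3.5] provides $\phi\in\ker(A^\top)$ with $\inf F=-\sum_if_i^*(\phi_i)$. Define

$$D_i(z):=f_i(z)+f_i^*(\phi_i)-\phi_iz,\qquad\sigma(\epsilon):=\inf\{|D_i'(z)|:1\le i\le m,\ D_i(z)=\epsilon\}.$$

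Then $\inf D_i=0$ and $\Delta(\lambda)=\sum_iD_i(\langle a_i,\lambda\rangle)$.

Hoffman's theorem [17] supplies a constant $H_A$, depending only on $A$, with the following property. If $I_1,\dots,I_m$ are closed intervals and $P:=\{v:\langle a_i,v\rangle\in I_i\text{ for all }i\}$ is nonempty, then $\operatorname{dist}(\lambda,P)\le H_A\sum_i\operatorname{dist}(\langle a_i,\lambda\rangle,I_i)$ for every $\lambda$.

**Theorem 2.6.** *In this separable setting, whenever $\Delta(\lambda)>0$,*

$$\|\nabla F(\lambda)\|\ge\frac1{2H_A}\,\sigma\!\left(\frac{\Delta(\lambda)}{2m}\right).$$

No strict convexity, rank condition, or minimizer is required.

## 3 Examples

**Example 3.1** (Logistic regression)**.** Let $f_i(z)=\ln(1+e^z)$, with the labels absorbed into an arbitrary matrix $A$. *For every $\lambda_0$ and $\alpha\ge3$, the error of (2.1) is $\mathcal O(1/k^2)$, with a constant depending on $A,L,\lambda_0,\alpha$. If there is no minimizer, it is not $o(1/k^2)$.*

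To prove this, put $q(z):=f_i'(z)$. Let $\mathrm{KL}$ denote Bernoulli relative entropy, and define the Hellinger distance by

$$\mathrm{He}(p,q)^2:=(\sqrt p-\sqrt q)^2+(\sqrt{1-p}-\sqrt{1-q})^2.$$

Recall that $\mathrm{He}(p,q)^2\le\min\{\mathrm{KL}(p\|q),\,2|p-q|\}$. Here $\phi_i\in[0,1]$ and $D_i(z)=\mathrm{KL}(\phi_i\|q(z))$. There is $M\ge1$ such that $D_i(z)\le2\Delta(\lambda_0)$ forces $\phi_i\le Mq(z)$ and $1-\phi_i\le M(1-q(z))$. For such $z$, bounding $\mathrm{KL}$ by the $\chi^2$ divergence gives

$$D_i(z)\le\frac{(\phi_i-q(z))^2}{q(z)}+\frac{(\phi_i-q(z))^2}{1-q(z)}\le4M\,\mathrm{He}(\phi_i,q(z))^2.$$

This has two consequences. First, $D_i(z)\le8M|D_i'(z)|$, so Theorem 2.6 grants (C). Second, the triangle inequality for $\mathrm{He}$ gives, for every $z'$,

$$D_i(z)\le8M\big(D_i(z')+\mathrm{KL}(q(z)\|q(z'))\big).$$

The last relative entropy equals $f_i(z')-f_i(z)-f_i'(z)(z'-z)$, so summing over $i$ grants (D) with $\kappa=1/(8M)$. Theorem 2.4 therefore applies with $\beta=1$, even when $\alpha=3$.

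If all $\phi_i$ lie in $(0,1)$, then every $D_i$ is coercive and a minimizer exists. Otherwise some $D_i(z)\ge e^{-|z|}/2$ for all $z$. In that case an error of $o(1/k^2)$ would give $\|\lambda_k\|=o(\ln k)$, by (4.5) and Cauchy–Schwarz. Then $\Delta(\lambda_k)\ge k^{-o(1)}$, a contradiction. ◊

**Example 3.2** (Probit regression)**.** Let $f_i(z)=-\ln\Phi(z)$, where $\Phi$ is the Gaussian distribution function. Then $0<f_i''<1$, and $f_i'$ has range $(-\infty,0)$. If $\phi_i<0$, then $D_i$ has a nondegenerate minimum. If $\phi_i=0$, then $D_i=f_i$, and $|f_i'|\sim f_i\sqrt{2\ln(1/f_i)}$ as $z\to\infty$. Hence $\sigma(\epsilon)\ge c\,\epsilon\sqrt{\ln(e+1/\epsilon)}$ on bounded ranges of $\epsilon$.

By Theorem 2.6, a gradient step within $S$ increases $1/\Delta$ by at least $c'\ln(e+1/\Delta)$. For any $\beta>1$, property (B) thus holds with $r(t)=C/((t+t_0)\ln(t+t_0))$ and $t_0$ large. So on every finite sample, each $\alpha>3$ gives error $\mathcal O(1/(k^2\ln k))$, whether or not a minimizer exists. ◊

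**Example 3.3** (Flat minima)**.** Suppose (A) holds, minimizers exist, and $\Delta\ge c\operatorname{dist}(\cdot,\operatorname{Arg\,min}F)^q$ on $S$ for some $q>2$. Convexity gives $\|\nabla F\|\ge c^{1/q}\Delta^{1-1/q}$ on $S$. Thus (B) holds with $\beta=q/(q-2)$ and $r(t)=C(t+1)^{-\beta}$, and Theorem 2.4 gives

$$\Delta(\lambda_k)=\mathcal O(k^{-2q/(q-2)})\qquad\text{whenever }\alpha>3+\frac6{q-2}.$$

Aujol, Dossal, Labarrière, and Rondepierre [10] obtain this rate for $\alpha>5+8/(q-2)$. Smaller values of $\alpha$ are treated in continuous time in [11], under an additional flatness hypothesis. ◊

## 4 Proofs

Divide $F$ by $L$, so that $L=1$. Smoothness and convexity give, for all $y$ and $v$,

$$\Delta(Ty)+\tfrac12\|Ty-v\|^2\le\Delta(v)+\tfrac12\|y-v\|^2.\tag{4.1}$$

This remains true with the left side of (D) subtracted from the right. Taking $v=y$ in (4.1), and separately using $\|\nabla F\|^2\le2\Delta$, gives

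$$\tfrac12\|Ty-y\|^2\le\Delta(y)-\Delta(Ty),\tag{4.2}$$

$$\Delta(y)\le2\Delta(v)+\|y-v\|^2.\tag{4.3}$$

Inequality (4.1) also holds for proximal and proximal gradient steps [5]. Lemma 4.6, Theorem 2.2, and the case $\kappa=0$ of Theorem 2.4 use no other property of $T$. They therefore extend to those steps, provided $F(\lambda_0)$ is finite.

Write

$$\Delta_k:=\Delta(\lambda_k),\qquad K_k:=\tfrac12\|\lambda_k-\lambda_{k-1}\|^2,\qquad E_k:=\Delta_k+K_k.$$

Set $a:=1/(\alpha-1)\le1/2$ and $\tau_k:=1+ak$, so that $\tau_{k+1}\theta_k=\tau_k-1$. Applying (4.1) with $y=y_k$ and $v=\lambda_k$,

$$E_{k+1}\le\Delta_k+\theta_k^2K_k.\tag{4.4}$$

So $E_k$ is nonincreasing and $\lambda_k\in S$. By (4.3), also $\Delta(y_k)\le2\Delta_0$. Multiplying (4.4) by $\tau_{k+1}^2$ yields

$$\tau_{k+1}^2E_{k+1}\le\tau_k^2E_k+2a\tau_{k+1}\Delta_k-(2\tau_k-1)K_k.$$

Since $K_0=0$ and $2\tau_k-1\ge\tau_{k+1}$ for $k\ge1$, summation gives, for $N\ge1$,

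$$\tau_N^2E_N+\sum_{k<N}\tau_{k+1}K_k\le2\sum_{k<N}\tau_{k+1}\Delta_k.\tag{4.5}$$

The following lemma extends the usual potential from a reference point to a reference set. Let $z_k:=\lambda_k+(\tau_k-1)(\lambda_k-\lambda_{k-1})$.

**Lemma 4.6.** *Let $U$ be a nonempty closed convex set on which $\Delta\le\epsilon$. Put $h:=\frac12\operatorname{dist}(\cdot,U)^2$ and $h_k:=h(\lambda_k)$. For every $\theta\ge0$,*

$$h\big(\lambda_k+\theta(\lambda_k-\lambda_{k-1})\big)\le h_k+\theta(h_k-h_{k-1})+\theta(1+\theta)K_k.\tag{4.7}$$

*The potential*

$$\mathcal L_k(U):=\tau_k^2\Delta_k+h_k+(\tau_k-1)(h_k-h_{k-1})+\tau_k(\tau_k-1)K_k$$

*is at least $\tau_k^2\Delta_k+h(z_k)$, with equality when $U$ is a point. Each step of (2.1) satisfies*

$$\mathcal L_{k+1}(U)\le\mathcal L_k(U)-(1-2a)\tau_{k+1}\Delta_k+\tau_{k+1}\epsilon.\tag{4.8}$$

*Proof.* The function $\frac12\|x\|^2-h(x)=\sup_{v\in U}(\langle x,v\rangle-\frac12\|v\|^2)$ is convex, and affine when $U$ is a point. Since (4.7) is an identity for $\frac12\|\cdot\|^2$, it holds for $h$, with equality for a point. The choice $\theta=\tau_k-1$ gives the lower bound on $\mathcal L_k(U)$.

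Taking $v$ to be the projection of $y_k$ onto $U$ in (4.1), and then using (4.7),

$$\Delta_{k+1}+h_{k+1}\le\epsilon+h_k+\theta_k(h_k-h_{k-1})+\theta_k(1+\theta_k)K_k.$$

Multiply by $\tau_{k+1}$, add $\tau_{k+1}(\tau_{k+1}-1)$ times (4.4), and subtract $(\tau_{k+1}-1)h_k$. The left side becomes $\mathcal L_{k+1}(U)$. On the right, $K_k$ has coefficient $\tau_k(\tau_k-1)$, and $\Delta_k$ has coefficient $\tau_{k+1}(\tau_{k+1}-1)\le\tau_k^2-(1-2a)\tau_{k+1}$. This gives (4.8). □

*Proof of Theorem 2.2.* Write $\delta_t:=\Delta(u_t)$, a nonincreasing sequence. Let $n_0,n_1,\dots$ be any nonnegative integers, and put $s_k:=\sum_{j<k}n_j$ and $\bar\delta_k:=\delta_{s_k}$. Just before step $k$ of (2.1), the reference point is advanced by $n_k$ gradient steps, from $u_{s_k}$ to $u_{s_{k+1}}$.

A single advance from $u_s$ to $u_{s+1}$ changes $\mathcal L_k$ by

$$\begin{aligned}\tfrac12\|z_k-u_{s+1}\|^2-\tfrac12\|z_k-u_s\|^2&=\tfrac12\|\lambda_k-u_{s+1}\|^2-\tfrac12\|\lambda_k-u_s\|^2+(\tau_k-1)\langle\lambda_k-\lambda_{k-1},u_s-u_{s+1}\rangle\\&\le\Delta_k-\delta_{s+1}+K_k+\tau_k^2(\delta_s-\delta_{s+1}).\end{aligned}$$

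Here (4.1) was applied with $y=u_s$ and $v=\lambda_k$, so each method serves as the reference for the other. The inner product was bounded by Young's inequality and (4.2).

Fix $N\ge1$, and put $X:=\sum_{k<N}\tau_{k+1}\Delta_k$ and $Y:=\sum_{k<N}\tau_{k+1}\bar\delta_{k+1}$. Summation by parts gives $\sum_{k<N}\tau_k^2(\bar\delta_k-\bar\delta_{k+1})\le\Delta_0+2aY$. The potential starts at $\Delta_0$ and stays nonnegative, so summing the advances and (4.8) yields

$$(1-2a)X+\sum_{k<N}n_k\bar\delta_{k+1}\le2\Delta_0+\sum_{k<N}n_kE_k+2Y.\tag{4.9}$$

Moreover $\sum_{k<N}\tau_{k+1}E_k\le3X$ by (4.5). Both directions now follow from (4.9), with implicit constants depending only on $\alpha$.

*A slow reference.* Take $n_k=\lfloor\eta\tau_{k+1}\rfloor$, where $\eta:=(1-2a)/6$ is positive because $\alpha>3$. Then (4.9) gives $3\eta X\le2\Delta_0+2Y$. The indices with $n_k=0$ contribute $\mathcal O(\Delta_0)$ to $Y$. For the others $\tau_{k+1}\le2n_k/\eta$, so they contribute $\mathcal O(\sum_{t<s_N}\delta_t)$. Since $n_k\le2k+1$, we have $s_N\le N^2$, and hence $X=\mathcal O(\sum_{t<N^2}\delta_t)$. The last-iterate bound follows from (4.5).

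*A fast reference.* Take $n_k=\lceil2\tau_{k+1}/a\rceil\ge4\tau_{k+1}$. Then (4.9) gives $Y=\mathcal O(X)$. Now $n_k\ge2k+1$, so $s_N\ge N^2$ and

$$\sum_{t<N^2}\delta_t\le\sum_{k<N}n_k\bar\delta_k=\mathcal O(\Delta_0+Y)=\mathcal O(X).$$

As $\tau_{k+1}$ is comparable to $k+1$, the theorem follows. □

*Proof of Theorem 2.4.* Put $p:=1+\kappa$ and $\beta^*:=\alpha p/(p+2)$, and fix $\beta'\in(\beta,\beta^*)$. Let $\eta>0$ be small, depending only on $\alpha,\beta,\kappa$. The constants in $\mathcal O(\eta)$ below do not depend on $\eta$.

Fix an integer $n\ge1/\eta$, and set $s:=\lfloor\eta^2n^2\rfloor$, $\epsilon:=r(s)$, and $U:=\{\Delta\le\epsilon\}$. For $\lambda\in S$, property (B) puts $T^s\lambda$ in $U$, while (4.2) gives $\|T^s\lambda-\lambda\|^2\le2s\Delta(\lambda)$. Thus $h_k\le s\Delta_k$. Because distance functions are 1-Lipschitz, for $k\ge n$,

$$|h_k-h_{k-1}|\le2\sqrt{h_kK_k}+K_k\le(\sqrt s+1)E_k\le2\eta kE_k.$$

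Consequently $w_k:=h_k-h_{k-1}+p\Delta_k$ satisfies $|w_k|\le4\eta kE_k$.

Apply the strengthened form of (4.1) at $y_k$ and its projection onto $U$. With (D) and $\Delta(y_k)\ge\Delta_{k+1}$, this gives $p\Delta_{k+1}+h_{k+1}\le h(y_k)+2\epsilon$. By (4.7) and $1-\theta_k\le\alpha/k$,

$$w_{k+1}\le w_k+2K_k-p\Delta_k+2\epsilon+\mathcal O(\eta)E_k.$$

Meanwhile (4.4) gives $E_{k+1}\le E_k-(2\alpha-\mathcal O(\eta))K_k/k$.

Let $b:=2\alpha/(p+2)$, chosen so that $2\alpha-2b=bp=2\beta^*$. Define $V_k:=E_k+bw_k/(k-1)$, so $V_k=(1+\mathcal O(\eta))E_k$. For $\eta$ small and $k\ge n$,

$$V_{k+1}\le V_k-\frac{2\beta^*-\mathcal O(\eta)}kE_k+\frac{2b\epsilon}k\le\Big(1-\frac{2\beta'}k\Big)V_k+\frac{2b\epsilon}k.$$

Iterating from $n$ to $2n$ gives $V_{2n}\le4^{-\beta'}V_n+2b\epsilon$. By (B), $\epsilon\le(2/\eta^2)^\beta r(n^2)$ and $r(n^2)\le4^\beta r(4n^2)$. Therefore

$$\frac{E_{2n}}{r(4n^2)}\le(1+\mathcal O(\eta))\,4^{\beta-\beta'}\frac{E_n}{r(n^2)}+C_\eta.$$

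Fix $\eta$ so that the first coefficient is below one, and let $n_0:=\lceil1/\eta\rceil$. For $k\le n_0$ we have $E_k\le r(0)\le(n_0^2+1)^\beta r(k^2)$. The recursion then bounds $E_n/r(n^2)$ along $n=2^jn_0$. For $n\le k\le2n$, use $E_k\le E_n$ and $r(n^2)\le4^\beta r(k^2)$. □

*Proof of Theorem 2.5, upper bounds.* The case $\alpha>3$ follows from Theorem 2.4. Let $\alpha=3$, so $\tau_k=1+k/2$. Rescale the variable and the objective so that $L=\gamma=1$; then $\Delta_0\le2$.

Along gradient flow in $S$, property (C) bounds the arc length by the decrease of $\ln\Delta$. So the sets $U_j:=\{\Delta\le4^{-j}\}$ satisfy, for $\lambda\in S$,

$$\operatorname{dist}(\lambda,U_j)\le\ln\max\{1,4^j\Delta(\lambda)\},\qquad\operatorname{dist}(\lambda,U_{j+1})\le\operatorname{dist}(\lambda,U_j)+\ln4.$$

The second inequality follows by applying the first at the projection of $\lambda$ onto $U_j$, which lies in $S$.

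Fix $N\ge3$. Let $J:=\lfloor\log_2N\rfloor$ and $M:=\max\{e,\max_{k\le N}\tau_k^2\Delta_k\}$. For $j<J$ and $2^j\le k\le2^{j+1}$, we have $\operatorname{dist}(\lambda_k,U_j)\le\ln(4M)$. Hence

$$0\le q_k:=\tfrac12\operatorname{dist}(\lambda_k,U_{j+1})^2-\tfrac12\operatorname{dist}(\lambda_k,U_j)^2\le Q:=\ln4\cdot\ln(8M).$$

By averaging, some $k_j\in(2^j,2^{j+1}]$ has $q_{k_j}-q_{k_j-1}\le2^{-j}Q$. At that iteration, changing the reference set is cheap:

$$\mathcal L_{k_j}(U_{j+1})-\mathcal L_{k_j}(U_j)=q_{k_j}+\frac{k_j}2(q_{k_j}-q_{k_j-1})\le2Q.$$

Start with $U_0$, for which $\mathcal L_0\le3$, and switch from $U_j$ to $U_{j+1}$ at time $k_j$. The steps taken with $U_j$ end by time $2^{j+1}$. By (4.8), together they raise the potential by at most $2^{j+1}(1+2^j)4^{-j}\le4$. The potential always dominates $\tau_k^2\Delta_k$, so

$$M\le3+(J+1)(4+2Q)=\mathcal O(\ln N\,\ln M).$$

It follows that $M=\mathcal O(\ln N\,\ln\ln N)$. □

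The lower bound is assembled from three-dimensional pieces. In each, the iterates are pushed into orbit around a cone, and angular momentum keeps them away from its tip. For $x=(x^{(1)},x^{(2)})\in\mathbb R^2$ and $\zeta\in\mathbb R$, let

$$g(x,\zeta):=\max\{\|x\|,\ 12\zeta+x^{(2)}\}.$$

This function is convex, nonnegative, positively homogeneous, and 13-Lipschitz. For $c\ge0$,

$$\operatorname{dist}(p,\{g\le c\})\le2(g(p)-c)_+.\tag{4.10}$$

Indeed, if $d:=g(p)-c>0$, it suffices to shorten $x$ by at most $d$ and lower $\zeta$ by $d/6$.

Recall that $\operatorname{prox}_G(y)$ is the unique $p$ with $y-p\in\partial G(p)$.

**Lemma 4.11.** *Let $\ell\ge1$ be an integer and $\mu:=\ell^{-2}$. There is a starting point $p_0=((1,0),\zeta_0)$ from which the iterates $p_k$ of (2.1), with $\alpha=3$ and $T=\operatorname{prox}_{\mu g}$, satisfy*

$$\mu g(p_k)\le\frac{147}{\max\{k,\ell\}^2}\quad\text{for all }k,\qquad\mu g(p_k)\ge\frac1{128\max\{k,\ell\}^2}\quad\text{for }k\le\ell^{4/3}/5.$$

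*Proof.* We define a candidate trajectory $p_k=(x_k,\zeta_k)$ and then check that it is the true one. For $k<\ell$, obtain $p_{k+1}$ by subtracting $\mu((0,1),12)$ from the extrapolated point. For $k\ge\ell$, apply $\operatorname{prox}_{\mu\|\cdot\|}$ to its $x$-part and leave its $\zeta$-part unchanged. The sequence $x_k$ and the increments of $\zeta_k$ do not depend on $\zeta_0$.

*Size estimates.* By induction, $\|x_k-x_{k-1}\|\le\mu(k+3)/4$ for all $k\ge1$, and

$$p_k-p_{k-1}=-\frac{\mu(k+3)}4((0,1),12)\qquad(1\le k\le\ell).$$

So $x_k^{(1)}=1$ and $-1\le x_k^{(2)}\le0$ for $k\le\ell$, and $\zeta_0-\zeta_\ell\le12$.

From time $\ell$ on, apply (4.8) to the planar objective $\mu\|x\|$ with $U=\{0\}$. Here $z_k=x_k+\frac k2(x_k-x_{k-1})$. Since $\|x_\ell\|\le2$ and $\|z_\ell\|\le5/2$, we obtain $\tau_k^2\mu\|x_k\|+\frac12\|z_k\|^2\le8$ for $k\ge\ell$. Each $x_k$ is a convex combination of $x_{k-1}$ and $z_k$, so $\|x_k\|\le4$. Therefore

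$$\mu\|x_k\|\le32/k^2,\qquad\|x_k-x_{k-1}\|\le16/k\qquad(k\ge\ell).\tag{4.12}$$

*The active piece.* Put $\omega_k:=12\zeta_k+x_k^{(2)}-\|x_k\|$, and choose $\zeta_0$ so that $\omega_\ell=0$. Then $12\zeta_\ell\le3$. For $k\ge\ell$,

$$\zeta_{k-1}-\zeta_k=3\mu(\ell+3)\pi_k,\qquad\pi_k:=\prod_{j=\ell}^{k-1}\theta_j\ge(\ell/k)^3.$$

For $1\le k\le2\ell$, the decrease of $12\zeta_k$ thus exceeds $2\|x_k-x_{k-1}\|$, so $\omega_k$ decreases. For $k\ge2\ell$, we have $\omega_k\le12\zeta_{2\ell}\le3-9/2<0$.

Hence the linear piece of $g$ is active for $k\le\ell$, and the conical piece for $k\ge\ell$. Subgradients of an active piece are subgradients of $g$, so the candidate is the true trajectory. For $k\le\ell$ we have $1\le g(p_k)\le12\zeta_0\le147$. With (4.12), only the lower bound for $k>\ell$ remains.

*Angular momentum.* Let $W_k:=|\det(x_{k-1},x_k)|$, so $W_\ell\ge1/(4\ell)$, and let $\tilde x_k:=x_k+\theta_k(x_k-x_{k-1})$. For $k\ge\ell$, the proximal step is $x_{k+1}=(1-\mu/\|\tilde x_k\|)_+\tilde x_k$, which gives

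$$W_{k+1}=(1-\mu/\|\tilde x_k\|)_+\,\theta_kW_k.$$

Both $x_k$ and $\tilde x_k$ lie on the line through $x_{k-1}$ and $x_k$. By (4.12), both therefore have norm at least $kW_k/16$.

We claim that $W_k\ge\pi_kW_\ell/2\ge\ell^2/(8k^3)$ for $\ell\le k\le\ell^{4/3}/5$. If this holds at all times $\ell\le j<k$, then $\mu/\|\tilde x_j\|\le128j^2/\ell^4$ at those times, and so

$$\frac{W_k}{\pi_kW_\ell}\ge1-\sum_{j<k}\frac{128j^2}{\ell^4}\ge1-\frac{43k^3}{\ell^4}\ge\frac12.$$

The claim follows by induction, and it gives $\mu\|x_k\|\ge1/(128k^2)$. □

*Proof of Theorem 2.5, lower bound.* For $i\ge2$, let

$$\ell_i:=i!,\qquad\rho_i:=\frac{\ln i}{294},\qquad s_i:=\frac{\rho_i}{\ell_i^2}.$$

Let $\lambda_0$ be the sequence whose $i$th block is $\rho_i$ times the starting point of Lemma 4.11 for $\ell_i$. We work on $\lambda_0+\ell^2$, identified with $\ell^2$ by translation.

Write $g_i(\lambda)$ for $g$ evaluated on block $i$, and put $G_0:=\sum_is_ig_i$, a finite Lipschitz convex function. Let $\lambda_k$ be the iterates of (2.1) with $T=\operatorname{prox}_{G_0}$. This map acts blockwise, so homogeneity and Lemma 4.11 give

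$$g_i(\lambda_k)\le\tfrac12\ln i,\qquad\frac{\rho_i^2\,\mathbb 1[k\le\ell_i^{4/3}/5]}{128\max\{k,\ell_i\}^2}\le s_ig_i(\lambda_k)\le\frac{147\rho_i^2}{\max\{k,\ell_i\}^2}.\tag{4.13}$$

The growing amplitudes $\rho_i$ will supply the factor $\ln\ln k$, but they are an obstacle to (C). The remedy is to raise $G_0$ in a way that the iterates never detect. For a small absolute constant $\eta\in(0,1]$, define

$$G:=\max\Big\{G_0,\ \eta\sup_is_i(e^{g_i}-1)\Big\}$$

on the set where $g_i\le\frac12\ln i$ for all $i$, and $G:=+\infty$ elsewhere. This function is proper, convex, and lower semicontinuous. On its domain,

$$s_ig_i\le s_i(e^{g_i}-1)\le\sqrt i\,s_i\min\{1,g_i\}.\tag{4.14}$$

*Step 1: $G=G_0$ at every iterate.* By Stirling's formula, there is $j_0\ge3$ such that $\ell_{j+1}\le\ell_{i'}^{4/3}/5$ whenever $j\ge j_0$ and $0.9j\le i'\le j$. Summing (4.13) over these $i'$ gives an absolute $c_1>0$ with

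$$G_0(\lambda_k)\ge c_1\frac{j\ln^2j}{\nu^2}\qquad\text{whenever }j\ge j_0,\quad\ell_j\le\nu<\ell_{j+1},\quad k\le\nu.\tag{4.15}$$

Given $i$ and $k$, take $\nu=\max\{k,\ell_i\}$ and the corresponding $j\ge i$. If $j\ge j_0$, then (4.13) and (4.15) bound $\sqrt i\,s_ig_i(\lambda_k)$ by an absolute multiple of $G_0(\lambda_k)$. If $j<j_0$, it is at most $\sqrt{j_0}\,G_0(\lambda_k)$.

By (4.14), a small enough $\eta$ thus gives $G(\lambda_k)=G_0(\lambda_k)$ for all $k$. Since $G\ge G_0$, it follows that $\partial G_0(\lambda_k)\subseteq\partial G(\lambda_k)$. So the $\lambda_k$ are also the iterates for $T=\operatorname{prox}_G$.

*Step 2: $G$ can be halved within a bounded distance.* Put $b_i:=\sqrt i\,s_i$, and note that $b_{i+1}\le s_i/2\le b_i/2$. Suppose $0<G(\lambda)=\Gamma<\infty$. Let $j$ be the largest index with $b_j>\Gamma/8$. It exists, since otherwise (4.14) would give $\Gamma\le\sum_ib_i\le\Gamma/4$. Modify $\lambda$ as follows.

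- For $i<j$ we have $s_i>\Gamma/8$, so $\sum_{i<j}g_i\le8$. By (4.10), a move of length at most 16 sets all these $g_i$ to zero.
- A move of length at most $2\ln(4/\eta)$ lowers $g_j$ to at most $(g_j-\ln(4/\eta))_+$. This multiplies $e^{g_j}-1$ by at most $\eta/4$, so afterwards $s_j(e^{g_j}-1)\le\Gamma/4$.
- The blocks $i>j$ are left alone. They satisfy $\sum_{i>j}s_i(e^{g_i}-1)\le\sum_{i>j}b_i\le\Gamma/4$.

The resulting point has $G\le\Gamma/2$ and lies within distance $R:=16+2\ln(4/\eta)$ of $\lambda$. Consequently $\inf G=0$, and every $\xi\in\partial G(\lambda)$ satisfies $G(\lambda)\le2R\|\xi\|$.

*Step 3: smoothing.* Let $F(\lambda):=\min_v\{G(v)+\frac12\|v-\lambda\|^2\}$. This Moreau envelope is convex, and its gradient $\lambda-\operatorname{prox}_G(\lambda)$ is 1-Lipschitz [18, Chapter 12]. So $F$ satisfies (A), and the $\lambda_k$ are the iterates of (2.1) for $F$.

We have $\inf F=0$. The infimum is unattained, because $G=0$ forces every $x$-part to vanish, whereas $\sum_i\rho_i^2=\infty$. By Step 2,

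$$F=G\circ\operatorname{prox}_G+\tfrac12\|\nabla F\|^2\le2R\|\nabla F\|+\tfrac12\|\nabla F\|^2.$$

On $S$ we have $F\le G(\lambda_0)\le\sum_ib_i\le1$, and hence $\|\nabla F\|\le\sqrt2$. Thus (C) holds with $\gamma=1/(2R+1)$.

Finally, $F$ dominates the sum of the Moreau envelopes of the functions $s_ig_i$. Each of these is nonnegative and at least $s_ig_i-\frac12(13s_i)^2$. Let $k$ be large, with $\ell_j\le k<\ell_{j+1}$. For $0.9j\le i\le j$,

$$s_ig_i(\lambda_k)\ge\frac{\rho_i^2}{128k^2},\qquad s_i^2\le\frac{\rho_i^2}{125k^3}.$$

It follows that $F(\lambda_k)\ge c_2\,j\ln^2j/k^2$ for an absolute $c_2>0$. Since $j\ln j\sim\ln k$ and $\ln j\sim\ln\ln k$, this is the claimed bound.

For a finite horizon $N$, keep only the blocks with $\ell_i\le N$. There are $\mathcal O(\ln N)$ of them, and all three steps apply unchanged for $k\le N$. □

*Proof of Theorem 2.6.* Put $\epsilon:=\Delta(\lambda)/(2m)$ and $I_i:=\{z:D_i(z)\le\epsilon\}$. The polyhedron $P:=\{v:\langle a_i,v\rangle\in I_i\text{ for all }i\}$ is nonempty because $\inf\Delta=0$, and $\Delta\le\Delta(\lambda)/2$ on $P$.

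Each $D_i$ takes the value $\epsilon$ at most twice, with nonzero derivative there, and at least one $D_i$ does take it. So $0<\sigma(\epsilon)<\infty$.

If $z\notin I_i$, the tangent inequality at the nearest endpoint of $I_i$ gives $\operatorname{dist}(z,I_i)\le D_i(z)/\sigma(\epsilon)$. Hoffman's theorem therefore provides $v\in P$ with $\|\lambda-v\|\le H_A\Delta(\lambda)/\sigma(\epsilon)$. By convexity,

$$\frac{\Delta(\lambda)}2\le\langle\nabla F(\lambda),\lambda-v\rangle\le\|\nabla F(\lambda)\|\,\frac{H_A\Delta(\lambda)}{\sigma(\epsilon)},$$

and rearranging gives the result. □
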